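\documentclass[10pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{t}}
\newcommand{\Ph}{\bm{\Phi}}
\newcommand{\ph}{\bm{\varphi}}
\newcommand{\xn}{\bm{x}^{\natural}}
\newcommand{\Desc}{\mathcal{D}}
\newcommand{\Ball}{\mathsf{B}_1}
\newcommand{\norm}[1]{\Vert #1\Vert}
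\newcommand{\lone}[1]{\Vert #1\Vert_{\ell_1}}
\newcommand{\linf}[1]{\Vert #1\Vert_{\ell_\infty}}
\newcommand{\Lone}[1]{\Vert #1\Vert_{L_1}}
\newcommand{\Ltwo}[1]{\Vert #1\Vert_{L_2}}
\newcommand{\fnorm}[1]{\Vert #1\Vert_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\mar}{margin}
\DeclareMathOperator{\en}{energy}

\title[Bowling without small balls]{Convex recovery of a structured signal\\ from spiky random measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper analyzes convex signal recovery from independent linear measurements that may be
arbitrarily spiky. For every convex complexity measure, the convex program succeeds as soon as
least squares works on a subspace determined by the signal and one mean empirical width is small.
No small-ball hypothesis is needed, and no logarithmic factor is lost. When the width has lower
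order, the convex program even inherits the leading constant in the sampling complexity of least
squares. The reconstruction is stable in $\ell_1$, and it tolerates a constant proportion of gross
errors. Two examples show the method at work: phase retrieval from the optimal number of sparse
sampling vectors, and matrix completion with a dimension-free error bound. The main tool is a new
inequality that removes a subspace from a Rademacher average.
\end{abstract}

\maketitle

\section{Motivation}

How many random linear measurements does a convex program need in order to identify a structured
signal? For Gaussian measurements, the answer is the squared width of a descent
cone~\cite{CRPW12,ALMT14}. Tropp~\cite{Tro15} carried this answer over to many other ensembles.
His \emph{bowling scheme} joins conic duality with Mendelson's Small Ball Method~\cite{KM15,Men15},
and it applies to every convex complexity measure. It is effective when a single measurement has a
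fair chance of detecting each descent direction.

Many ensembles lack this property. An entry of a matrix, or a sparse sampling vector, usually sees
nothing of a localized perturbation. Tropp singles out these \emph{spiky} distributions as a
limitation of the method. He names matrix completion as a test case, and he suggests that one might
overcome the difficulty by treating measurements in groups~\cite[Sec.~5.4]{Tro15}. Krahmer \&
St\"oger~\cite[Prop.~3.6]{KS21} later found a serious obstruction: in matrix completion, the minimum
conic singular value, which the bowling scheme is designed to bound, is polynomially small.
Spiky problems are therefore treated one at a time, most often with the golfing
scheme~\cite{Gro11,CP11}. These arguments tend to lose logarithms. Even for matrix completion, the
right order was found only in 2026~\cite{Har26,YCT26}.

This paper gives a general theory. A convex function singles out a \emph{model subspace} $T$ at the
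true signal. An oracle who knows $T$ can reconstruct the signal by least squares. We prove that
ignorance of $T$ costs only a width $\beta$, which is computed much as it is in the Gaussian case.
The first main result, Theorem~\ref{thm:isometry}, has the form
$$
\big(\text{$\ell_1$ distortion on the whole descent cone}\big)
\ \leq\ C\cdot\big(\text{$\ell_2$ distortion on $T$}\big)\ +\ C\beta .
$$
The constant is absolute, and the measurements need only be independent with finite variance.
The statement appears to be new even when the cone is a subspace. The second main result,
Theorem~\ref{thm:threshold}, remains in force when least squares is only barely stable. For example,
take $m$ copies of an isotropic vector whose projection on $T$ has squared norm at most $\Lambda$.
For any $\zeta>0$, recovery is likely to succeed when
$$
m\ \geq\ (1+\zeta)\,\Lambda\log(\dim T)\ +\ C_\zeta\,\big(\Lambda+\text{squared width}\big).
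$$
The leading constant cannot be improved. In both results, the analysis of spikiness reduces to an
eigenvalue problem for a random matrix on $T$.

\subsection{Roadmap}

Section~\ref{sec:setup} sets up the recovery problem and replaces the conic singular value with an
$\ell_1$ margin. Section~\ref{sec:main} states the main results and discusses their scope.
Section~\ref{sec:geometry} contains the geometric core of the argument, which is an inequality for
the width of a set modulo a subspace. Sections~\ref{sec:pf-isometry} and~\ref{sec:pf-threshold}
derive the two theorems. Sections~\ref{sec:phase} and~\ref{sec:completion} apply them to phase
retrieval and to matrix completion.

\section{Signal reconstruction from independent measurements}
\label{sec:setup}

We first describe the sampling model and two convex programs. Then we split the descent cone into a
linear part and a transverse part.

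\subsection{The sampling model}

We observe $\bm y=\Ph\xn+\bm e$, where $\xn\in\R^d$ is the signal and $\bm e\in\R^m$ is an arbitrary
error. The rows $\ph_1,\dots,\ph_m$ of $\Ph$ are independent random vectors with finite second
moments. They need not have the same distribution. Define
$$
\Lone{\bm u}:=\E\lone{\Ph\bm u}
\quad\text{and}\quad
\Ltwo{\bm u}:=\big(\E\norm{\Ph\bm u}^2\big)^{1/2}.
$$
We assume that no fixed nonzero vector is annihilated almost surely, so these are norms on $\R^d$.

The symbol $\norm{\cdot}$ refers to the Euclidean or spectral norm, and $\Ball$ is the $\ell_1$ unit
ball of $\R^m$. The vector $\bm y_J$ keeps the coordinates of $\bm y$ listed in $J$.
A \emph{$\gamma$-random set} contains each index independently with probability $\gamma$.
We write $\bm\eps$ for a Rademacher vector and $\bm g$ for a standard normal vector. These objects
are independent of everything else unless we say otherwise. The letters $c$ and $C$ stand for
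positive absolute constants that may differ between appearances.

\subsection{A deterministic error bound}

Let $f$ be a proper convex function with $\partial f(\xn)\neq\emptyset$. Consider the programs
\begin{align}
&\text{minimize}\quad f(\bm x) &&\text{subject to}\quad \lone{\Ph\bm x-\bm y}\leq\eta; \label{eq:P1}\\
&\text{minimize}\quad \lone{\Ph\bm x-\bm y} &&\text{subject to}\quad f(\bm x)\leq f(\xn). \label{eq:P2}
\end{align}
The \emph{descent cone} $\Desc$ consists of the vectors $\bm u$ with $f(\xn+s\bm u)\leq f(\xn)$ for
some $s>0$. To avoid trivialities, suppose that $\Desc\neq\{\bm 0\}$.

\begin{definition}[Margin]
Let $E:=\{\bm u\in\Desc:\Lone{\bm u}=1\}$. For a set $J\subset\{1,\dots,m\}$, define
$$
\mar(\Ph;J):=\inf_{\bm u\in E}\ \big(\lone{(\Ph\bm u)_{J^c}}-\lone{(\Ph\bm u)_J}\big).
$$
\end{definition}

\begin{proposition}[The margin controls the error]\label{prop:error}
Assume that $\mar(\Ph;J)>0$. Each solution $\widehat{\bm x}$ of~\eqref{eq:P2} satisfies
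$$
\Lone{\widehat{\bm x}-\xn}\leq\frac{2\lone{\bm e_{J^c}}}{\mar(\Ph;J)} .
$$
If $\lone{\bm e}\leq\eta$, each solution of~\eqref{eq:P1} satisfies the same bound with numerator
$2\eta$. In particular, noiseless recovery is exact.
\end{proposition}

\begin{proof}
In both cases $\bm u:=\widehat{\bm x}-\xn$ belongs to $\Desc$. For~\eqref{eq:P2}, optimality gives
$$
\lone{\bm e}\geq\lone{\Ph\bm u-\bm e}
\geq\lone{\bm e_J}-\lone{(\Ph\bm u)_J}+\lone{(\Ph\bm u)_{J^c}}-\lone{\bm e_{J^c}}.
$$
For~\eqref{eq:P1}, feasibility gives $\lone{\Ph\bm u}\leq2\eta$. Now apply the definition of the margin.
\end{proof}

\noindent
Note that the errors in the positions $J$ do not appear in the bound for~\eqref{eq:P2}, however large
they are.

\subsection{The model subspace and the transverse width}

For bounded sets $H\subset\R^m$ and $F\subset\R^d$, write
$$
b(H):=\E\sup_{\bm y\in H}|\ip{\bm\eps}{\bm y}|,\qquad
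w(H):=\E\sup_{\bm y\in H}|\ip{\bm g}{\bm y}|,\qquad
W(F):=\E b(\Ph F).
$$
Apart from the absolute value and a factor $\sqrt m$, the quantity $W(F)$ is the mean empirical width
from~\cite{Tro15}.

\begin{definition}[Model subspace; transverse width]
The \emph{model subspace} $T$ is the orthogonal complement of the span of
$\partial f(\xn)-\partial f(\xn)$. Fix $\bm z$ in the relative interior of $\partial f(\xn)$, and set
$$
\tau(\bm h):=\inf\big\{s>0:\bm P_{T^\perp}\bm h\in s\,(\partial f(\xn)-\bm z)\big\}
\quad\text{and}\quad
\nu:=\sup_{\bm u\neq\bm 0}\frac{|\ip{\bm z}{\bm u}|}{\Lone{\bm u}},
$$
where $\bm P_{T^\perp}$ is the orthogonal projector. The \emph{transverse width} is
$$
\beta:=\nu\cdot\E\tau\Big(\sum\nolimits_{i=1}^m\eps_i\ph_i\Big).
$$
\end{definition}

\noindent
The subspace $T$ and the finite gauge $\tau$ are familiar from~\cite{CR13,VGFP15}. For the $\ell_1$
norm, $T$ contains the vectors supported where $\xn$ is, and the natural choice of $\bm z$ makes
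$\tau$ the $\ell_\infty$ norm of the other coordinates. For the Schatten 1-norm, $T$ is the tangent
space to the matrices of fixed rank, and $\tau$ is the spectral norm of the complementary block.
In the latter case, $\tau$ is the random parameter in the duality calculation
of~\cite[Sec.~4.4]{Tro15}.

\begin{proposition}[Splitting a descent cone]\label{prop:split}
The set $F:=\bm P_{T^\perp}E$ satisfies $E\subset T+F$ and $W(F)\leq2\beta$.
\end{proposition}

\begin{proof}
Let $\bm u\in E$. Every subgradient $\bm v$ has $\ip{\bm v}{\bm u}\leq0$. If
$\bm P_{T^\perp}\bm h=s(\bm v-\bm z)$, then
$\ip{\bm h}{\bm P_{T^\perp}\bm u}\leq-s\ip{\bm z}{\bm u}\leq s\nu$. Therefore
$|\ip{\bm h}{\bm P_{T^\perp}\bm u}|\leq\nu\,(\tau(\bm h)+\tau(-\bm h))$.
Choose $\bm h=\sum_i\eps_i\ph_i$, and average.
\end{proof}

\section{Two universal bounds for convex recovery}
\label{sec:main}

In this section, $f$, $\xn$, and $\Ph$ are arbitrary, subject to the conventions of
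Section~\ref{sec:setup}. Aside from $\beta$, the hypotheses involve only the restriction of $\Ph$ to
the model subspace.

\subsection{From the model subspace to the descent cone}

We measure the performance of least squares on $T$ with the parameter
\begin{equation}\label{eq:Delta}
\Delta:=\E\sup\Big\{\Big|\sum\nolimits_{i=1}^m\eps_i\ip{\ph_i}{\bm t}^2\Big|:
\bm t\in T,\ \Ltwo{\bm t}\leq1\Big\}.
\end{equation}
This is the symmetrized form of the $\ell_2$ distortion
$\Delta':=\E\sup\{|\norm{\Ph\bm t}^2-1|:\bm t\in T,\ \Ltwo{\bm t}=1\}$. We always have
$\Delta'\leq2\Delta$. For identically distributed rows, we also have
$\Delta\leq2\Delta'+m^{-1/2}$; see~\cite[Lem.~6.3]{LT91}.

\begin{theorem}[An $\ell_1$ isometry on the descent cone]\label{thm:isometry}
Assume that $\Delta\leq c$. Then
$$
\E\sup_{\bm u\in E}\big|\lone{\Ph\bm u}-1\big|\ \leq\ C\,(\Delta+\beta).
$$
More generally, $\E\sup_{\bm u\in E}|\lone{(\Ph\bm u)_J}-\gamma|\leq C(\Delta+\beta)$ when $J$ is
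$\gamma$-random, for any $\gamma\in[0,1]$. Consequently,
$$
\mar(\Ph;J)\geq1-2\gamma-C(\Delta+\beta)/\delta
\quad\text{with probability at least $1-\delta$.}
$$
\end{theorem}

\noindent
Section~\ref{sec:pf-isometry} contains the proof. Once $\Delta$ and $\beta$ are sufficiently small,
Proposition~\ref{prop:error} yields exact and stable recovery, even when any given proportion
$\gamma<\frac12$ of the data is destroyed at random locations.

\begin{remark}[Subspace embeddings]
Take $f=0$, so that $\Desc=T=\R^d$ and $\beta=0$. The theorem then says that independent samples
which embed a subspace in $\ell_2$ also embed it in $\ell_1$, with distortion of the same order.
After Lewis's change of density, Rudelson's inequality~\cite{Rud99} gives
$\Delta\leq C\sqrt{d\log(d)/m}$ for $m\geq d\log d$, and we recover Talagrand's embedding theorem for
subspaces of $L_1$~\cite{Tal90}; see also~\cite{CP15}. Here the comparison holds for each
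distribution separately, so a logarithm enters only when the $\ell_2$ problem requires one.
\end{remark}

\subsection{Recovery at the least-squares threshold}

A small value of $\Delta$ can take many times more measurements than are needed to make $\Ph$
injective on $T$. The next result closes this gap. It allows the least singular value on $T$ to be
any positive constant.

\begin{theorem}[Recovery when least squares is stable]\label{thm:threshold}
Fix $\lambda,\alpha,\delta\in(0,\frac12]$. Set $\gamma:=\alpha^{C/\delta^2}$ and
$\kappa:=c\gamma\delta\lambda^2$. Let $I$ be an $\alpha$-random set. Assume that, with probability at
least $1-\delta$, every $\bm t\in T$ satisfies
\begin{equation}\label{eq:LS}
\norm{\Ph\bm t}\geq\lambda\Ltwo{\bm t},\qquad
\norm{(\Ph\bm t)_I}\leq\tfrac12\lambda\Ltwo{\bm t},\qquad
\linf{\Ph\bm t}\leq\kappa\Ltwo{\bm t}.
\end{equation}
Assume also that $\beta\leq\kappa$. For a $\gamma$-random set $J$,
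$$
\mar(\Ph;J)\geq\gamma/6\quad\text{with probability at least $1-54\delta$.}
$$
\end{theorem}

\noindent
The proof is in Section~\ref{sec:pf-threshold}. Condition~\eqref{eq:LS} asks that least squares be
stable and that it lean neither on a small random subsample nor on a single measurement.

\subsection{A Chernoff bound for convex recovery}

The matrix Chernoff inequality verifies~\eqref{eq:LS} without any loss in the leading constant.

\begin{fact}[Matrix Chernoff {\cite[Thm.~1.1]{Tro12}}]\label{fact:chernoff}
Let $\bm A$ be a sum of independent positive-semidefinite $k\times k$ matrices $\bm A_i$ with
$\norm{\bm A_i}\leq\ell$. If $\norm{\E\bm A}\leq\mu$, then
$\Prob\{\norm{\bm A}\geq s\}\leq k\,(\ee\mu/s)^{s/\ell}$ for $s>0$. If $\E\bm A=\Id$, then
$\Prob\{\lambda_{\min}(\bm A)\leq s\}\leq k\,\ee^{-(1-s+s\log s)/\ell}$ for $0<s<1$.
\end{fact}

Given $\zeta\in(0,1)$, choose $\lambda\leq\frac12$ so small that $s=2\lambda^2$ satisfies
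$1-s+s\log s\geq(1+\zeta/2)/(1+\zeta)$. Next, put $\alpha:=s'\ee^{-1-2/s'}$ with $s':=\lambda^2/8$.
Suppose that $\E\bm A=\Id$ and $(1+\zeta)\,\ell\log k\leq1$. For an $\alpha$-random set $I$,
Fact~\ref{fact:chernoff} implies
\begin{equation}\label{eq:chernoff}
\Prob\Big\{\lambda_{\min}(\bm A)\geq2\lambda^2\ \text{ and }\
\Big\Vert\sum\nolimits_{i\in I}\bm A_i\Big\Vert\leq\lambda^2/8\Big\}\geq1-2\ee^{-\zeta/(4\ell)}.
\end{equation}
The numbers $\lambda$ and $\alpha$ depend on $\zeta$ alone.

\begin{corollary}[Signal recovery from isotropic measurements]\label{cor:chernoff}
For $\zeta,\delta\in(0,1)$, there are positive numbers $K$ and $\gamma$ with the following property.
Let the rows of $\Ph$ be copies of a vector $\ph$ with $\E\ph\ph^\tp=\Id$ and
$\norm{\bm P_T\ph}^2\leq\Lambda$, where $\dim T\geq1$. Define
$$
\beta_0:=\sup_{\bm u\neq\bm 0}\frac{|\ip{\bm z}{\bm u}|}{\E|\ip{\ph}{\bm u}|}\cdot
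\E\tau\Big(\frac1{\sqrt m}\sum\nolimits_{i=1}^m\eps_i\ph_i\Big),
\quad\text{and assume}\quad
m\geq(1+\zeta)\,\Lambda\log(\dim T)+K(\Lambda+\beta_0^2).
$$
For a $\gamma$-random set $J$, we have $\mar(\Ph;J)\geq\gamma/6$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Apply~\eqref{eq:chernoff} to the operators $m^{-1}(\bm P_T\ph_i)(\bm P_T\ph_i)^\tp$ on $T$, with
$\ell=\Lambda/m\leq1/K$. We also have $\linf{\Ph\bm t}\leq\sqrt\ell\,\Ltwo{\bm t}$ and
$\beta=\beta_0/\sqrt m\leq K^{-1/2}$. For large $K$, Theorem~\ref{thm:threshold} applies with
$\delta/54$ in place of $\delta$.
\end{proof}

\begin{remark}[Sharpness]
Some hypothesis on $T$ is unavoidable. Unless $\xn$ minimizes $f$, the closure of $\Desc$ is the
polar of the cone generated by $\partial f(\xn)$, so it contains $\bm t$ or $-\bm t$ for each
$\bm t\in T$. Thus a positive margin forces $\Ph$ to be injective on $T$. Moreover, the leading
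constant in Corollary~\ref{cor:chernoff} is optimal. Let $\ph$ be $\sqrt d$ times a random standard
basis vector, and let $f$ be the distance to a coordinate subspace $T$ that contains $\xn$. Then
$\Lambda=d$ and $\beta_0=0$, and recovery is the coupon collector problem for the coordinates of $T$.
\end{remark}

\subsection{Bowling without small balls}

These results lead to the following procedure.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\vspace{1ex}
\centerline{\textsc{Bowling without small balls}}
\begin{enumerate}\setlength{\itemsep}{1mm}
\item Identify the model subspace $T$ from the subdifferential.
\item Bound $\Delta$, or verify~\eqref{eq:LS}, with tools from random matrix theory.
\item Choose a subgradient $\bm z$, and bound the transverse width $\beta$.
\end{enumerate}
\vspace{1ex}
\end{minipage}}
\end{center}

\noindent
For noiseless recovery, we may first multiply each row by any function of that row, since this
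operation can only enlarge the null space.

\subsection{Expected scope}

The theorems give sufficient conditions for one fixed signal. Three limitations deserve mention.
\begin{itemize}\setlength{\itemsep}{1mm}
\item The rows must be independent. Random filters and coded diffraction patterns are not covered.
\item By duality, $\nu$ is the least bound on multipliers $a_i$ such that
$\bm z=\E\sum_ia_i(\ph_i)\ph_i$. It can be wasteful when these multipliers must be very uneven.
This is why a joint incoherence parameter appears in Section~\ref{sec:completion}.
\item The constants in Theorem~\ref{thm:threshold} are poor. The result identifies a leading constant
only when the width term has lower order.
\end{itemize}
On the other hand, Propositions~\ref{prop:emp-width} and~\ref{prop:lower} below do not involve
convexity, and they allow any subspace $T$ and any set $F$.

\section{The width of a set modulo a subspace}
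\label{sec:geometry}

There is no sampling matrix in this section. Fix a subspace $L\subset\R^m$, and define
$$
\sigma(L):=\E\sup_{\bm y\in L,\ \norm{\bm y}\leq1}\Big|\sum\nolimits_i\eps_iy_i^2\Big|
\quad\text{and}\quad
\en(I):=\sup_{\bm y\in L,\ \norm{\bm y}\leq1}\norm{\bm y_I}^2 .
$$
Observe that $\sigma(L)\leq1$ and that the energy is an increasing, subadditive function of the set
$I$. We will prove two results.

\begin{theorem}[Removing a subspace from a Rademacher average]\label{thm:width}
For each bounded set $H\subset\R^m$ and each $R\geq0$,
$$
b\big(R\Ball\cap(L+H)\big)\ \leq\ C\,\big(R\,\sigma(L)+b(H)\big).
$$
\end{theorem}

\begin{theorem}[Small random sets carry little mass]\label{thm:deletion}
Fix $\alpha,\delta\in(0,\frac12]$, and set $\gamma:=\alpha^{C/\delta^2}$. Assume that an
$\alpha$-random set has energy at most $\frac14$ with probability at least $\frac{15}{16}$.
Let $H$ be bounded, and let $J$ be $\gamma$-random. With probability at least $1-\delta$,
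$$
\lone{\bm y_J}\leq\tfrac14\lone{\bm y}+C\,b(H)\quad\text{for all $\bm y\in L+H$.}
$$
\end{theorem}

The idea is to replace $\bm g$ by a vector $\bm r$ that acts in the same way on $L$ and has small
entries. Projecting $\bm g$ onto $L$, in the spirit of~\cite{Tal90,CP15}, costs a logarithm.
Lyubarskii \& Vershynin~\cite{LV10} obtain flat representatives when \emph{every} small set has small
energy, but this hypothesis fails for spiky measurements. We also need $\bm r$ to be no worse than a
Gaussian vector when it is tested against an arbitrary set $H$. A frozen Brownian motion meets all of
these requirements.

\subsection{Two tools}

The first tool lets us trade Rademacher averages for Gaussian averages.

\begin{fact}[Bernoulli theorem {\cite[Thm.~1.1]{BL14}}]\label{fact:BL}
Each bounded set $H\subset\R^m$ is contained in a sum $H_1+H_2$ where $w(H_1)\leq C\,b(H)$ and
$H_2\subset C\,b(H)\cdot\Ball$.
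\end{fact}

\noindent
The cited statement has no absolute values. Our version follows when it is applied to
$H\cup\{\bm 0\}$. The second tool is a device of Maurey; see Eldan \& Lehec~\cite{EL14}.

\begin{fact}[Splitting a martingale]\label{fact:maurey}
Let $\bm B$ be a standard Brownian motion in $\R^m$, and let $\bm A_t$ be a progressively measurable
$m\times m$ matrix with $\norm{\bm A_t}\leq K$. On a larger probability space,
$$
\int_0^1\bm A_t\,\mathrm d\bm B_t=\frac K2\,(\bm g^++\bm g^-),
$$
where each of $\bm g^+$ and $\bm g^-$ is standard normal. They need not be independent.
\end{fact}

\noindent
Indeed, let $\bm B'$ be an independent Brownian motion. By L\'evy's characterization, both processes
$K^{-1}(\int\bm A\,\mathrm d\bm B\pm\int(K^2\Id-\bm A\bm A^\tp)^{1/2}\,\mathrm d\bm B')$ are standard
Brownian motions.

\subsection{A frozen Brownian motion}

Let $\bm Q$ be a matrix whose columns form an orthonormal basis for $L$, and denote its rows by
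$\bm q_i$. Write $\bm P_I$ for the projector onto the coordinates in $I$. When $\en(I)\leq\frac12$, the
matrix $\bm G_I:=\bm Q^\tp\bm P_{I^c}\bm Q$ satisfies $\bm G_I\succcurlyeq\frac12\Id$, and we define
$$
\bm R_I:=\bm P_{I^c}\,\bm Q\,\bm G_I^{-1}\bm Q^\tp .
$$
Then $\bm Q^\tp\bm R_I=\bm Q^\tp$ and $\bm R_I^\tp\bm R_I=\bm Q\bm G_I^{-1}\bm Q^\tp$.
When $\en(I)>\frac12$, or when $L=\{\bm 0\}$, set $\bm R_I:=\bm 0$. In every case,
$\norm{\bm R_I}\leq\sqrt2$, the $i$th row of $\bm R_I$ has norm at most $2\norm{\bm q_i}$, and the
rows indexed by $I$ vanish.

Fix a level $a>0$. Starting from $\bm r_0=\bm 0$, run the process
$$
\mathrm d\bm r_t=\bm R_{I_t}\,\mathrm d\bm B_t
\quad\text{where}\quad
I_t:=\{i:|r_{t,i}|=a\}.
$$
A coordinate that reaches $\pm a$ never moves again, as in the walk of Lovett \& Meka~\cite{LM15}.
The set $I_t$ increases and changes at most $m$ times, so the process is constructed piece by piece
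between hitting times. Write $\bm g:=\bm B_1$ and $\bm r:=\bm r_1$, and call $I_1$ the
\emph{frozen set}. The construction and Fact~\ref{fact:maurey} give
\begin{equation}\label{eq:walk}
\linf{\bm r}\leq a,\qquad
\bm r=\frac{\bm g^++\bm g^-}{\sqrt2},\qquad\text{and}\qquad
\bm g-\bm r\in L^\perp\ \text{ when $\en(I_1)\leq\tfrac12$.}
\end{equation}
For the last claim, note that $\en(I_1)\leq\frac12$ implies $\bm Q^\tp\bm R_{I_t}=\bm Q^\tp$ for all
$t\leq1$. We say that the level $a$ is \emph{admissible} when
$\Prob\{\en(I_1)>\frac12\}\leq\frac18$.

\begin{proposition}[Admissible levels control the width]\label{prop:admissible}
If $a$ is admissible, then
$$
w\big(R\Ball\cap(L+H)\big)\leq C\,\big(Ra+w(H)\big)
\quad\text{for each bounded $H$ and each $R\geq0$.}
$$
\end{proposition}

\begin{proof}
Suppose that $\en(I_1)\leq\frac12$. For $\bm h\in H$ and $\bm y\in L+\bm h$ with $\lone{\bm y}\leq R$,
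the relations~\eqref{eq:walk} show that
$$
|\ip{\bm g}{\bm y}|=|\ip{\bm r}{\bm y}+\ip{\bm g-\bm r}{\bm h}|
\leq Ra+\sup_{\bm h\in H}|\ip{\bm g-\bm r}{\bm h}|.
$$
The last supremum has expectation at most $(1+\sqrt2)\,w(H)$, so it exceeds $20\,w(H)$ with
probability at most $\frac18$. Hence $\sup_{\bm y}|\ip{\bm g}{\bm y}|\leq Ra+20\,w(H)$ with
probability at least $\frac34$. The mean of a seminorm of a Gaussian vector is at most a constant
times its median~\cite[Sec.~3.1]{LT91}.
\end{proof}

\subsection{Two admissible levels}

It remains to show that the frozen set has little energy.

\begin{proposition}[A low level]\label{prop:low}
If $0<\sigma(L)\leq c$, then $a=C\sigma(L)$ is admissible.
\end{proposition}

\begin{proof}
Write $\sigma:=\sigma(L)=\E\norm{\bm S}$ where $\bm S:=\sum_i\eps_i\bm q_i\bm q_i^\tp$. Jensen's
inequality and the Khintchine--Kahane inequality~\cite{LO94} yield
\begin{equation}\label{eq:leverage}
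\max_i\norm{\bm q_i}^2\leq\sigma
\quad\text{and}\quad
\Big\Vert\sum\nolimits_i\norm{\bm q_i}^2\,\bm q_i\bm q_i^\tp\Big\Vert=\norm{\E\bm S^2}\leq2\sigma^2 .
\end{equation}
By It\^o's formula, $r_i^2=x_i+v_i$, where $x_i:=2\int_0^1r_{t,i}\,\mathrm dr_{t,i}$ and the quadratic
variation satisfies $0\leq v_i\leq4\norm{\bm q_i}^2$. In particular, $\linf{\bm x}\leq a^2+4\sigma$.
The vector $\bm x$ is a stochastic integral whose integrand $2\operatorname{diag}(\bm r_t)\bm R_{I_t}$
has norm at most $2\sqrt2a$. By Fact~\ref{fact:maurey}, it equals $\sqrt2a$ times a sum of two
standard normal vectors.

The set $V:=\{(y_1^2,\dots,y_m^2):\bm y\in L,\ \norm{\bm y}\leq1\}$ has $b(V)=\sigma$. Decompose it
with Fact~\ref{fact:BL}. Use the Gaussian representation of $\bm x$ on the first part and the
$\ell_\infty$ bound on the second part to obtain
$$
\E\sup_{\bm s\in V}|\ip{\bm x}{\bm s}|\leq C\sigma\,(a+a^2+\sigma).
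$$
Since $r_i^2=a^2$ on the frozen set, \eqref{eq:leverage} gives
$$
a^2\en(I_1)\leq\sup_{\bm s\in V}\sum\nolimits_ir_i^2s_i
\leq\sup_{\bm s\in V}|\ip{\bm x}{\bm s}|+8\sigma^2 .
$$
For $a=K\sigma$, it follows that $\E\en(I_1)\leq C(K^{-1}+\sigma+K^{-2})$. This is at most
$\frac1{16}$ when $K$ is a large constant and $\sigma$ is small. Markov's inequality finishes the proof.
\end{proof}

\begin{proposition}[A high level]\label{prop:high}
Under the hypothesis of Theorem~\ref{thm:deletion}, some level $a\leq2\sqrt{\log(1/\alpha)}$ is
admissible.
\end{proposition}

\begin{proof}
Choose $s$ with $\Prob\{|g_1|\geq s\}=\alpha$, so that $s\leq\sqrt{2\log(1/\alpha)}$. Put
$a:=\sqrt2s$. According to~\eqref{eq:walk},
$$
I_1\subset\{i:|g_i^+|\geq s\}\cup\{i:|g_i^-|\geq s\}.
$$
Each set on the right has the distribution of an $\alpha$-random set. With probability at least
$\frac78$, both have energy at most $\frac14$.
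\end{proof}

\subsection{Proof of Theorem~\ref{thm:width}}

The left-hand side never exceeds $R$, and it is at most $b(H)$ when $L=\{\bm 0\}$. We may therefore
assume that $0<\sigma(L)\leq c$. Apply Fact~\ref{fact:BL}, and let $\omega:=C\,b(H)$ be the bound
that it provides. Then
$$
R\Ball\cap(L+H)\ \subset\ \big[(R+\omega)\Ball\cap(L+H_1)\big]+\omega\Ball .
$$
Since $b\leq\sqrt{\pi/2}\,w$, Propositions~\ref{prop:admissible} and~\ref{prop:low} bound the
Rademacher average of the right-hand side by $C((R+\omega)\,\sigma(L)+\omega)$. \qed

\subsection{Proof of Theorem~\ref{thm:deletion}}

Take $H_1$, $H_2$, and $\omega$ as above. Let $G:=\{s\bm h/\omega:0\leq s\leq1,\ \bm h\in H_1\}$, with
$G:=\{\bm 0\}$ in case $\omega=0$. Then $w(G)\leq1$. By Propositions~\ref{prop:admissible}
and~\ref{prop:high}, the set $Y:=\Ball\cap(L+G)$ has $w(Y)\leq C\sqrt{\log(1/\alpha)}$.

Let $\bm\chi$ be the indicator vector of $J$, and let $\bm\chi'$ be an independent copy. The vector
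$\bm\xi:=\bm\chi-\bm\chi'$ has independent symmetric entries. Jensen's inequality and the contraction
principle~\cite[Eqn.~(4.20)]{LT91} give
$$
\E\sup_{\bm y\in Y}\lone{\bm y_J}
\leq\gamma+\E\sup_{\bm y\in Y}\sum\nolimits_i\xi_i|y_i|
\leq\gamma+\E\sup_{\bm y\in Y}\ip{\bm\xi}{\bm y}.
$$
We can realize $\xi_i=\operatorname{sign}(g_i)\,\one\{|g_i|\geq s\}$, where
$\Prob\{|g_1|\geq s\}=2\gamma(1-\gamma)$. Then $\E[\bm g\mid\bm\xi]=s'\bm\xi$ for a number
$s'\geq s\geq c\sqrt{\log(1/\gamma)}$. Another application of Jensen's inequality shows that
$$
\E\sup_{\bm y\in Y}\lone{\bm y_J}\leq\gamma+\frac{w(Y)}{s}
\leq\gamma+C\sqrt{\frac{\log(1/\alpha)}{\log(1/\gamma)}}\leq\frac\delta4,
$$
provided that the constant in the definition of $\gamma$ is large. With probability at least
$1-\delta$, we thus have $\lone{\bm y_J}\leq\frac14$ throughout $Y$.

On this event, write a point of $L+H$ as $\bm y=\bm y'+\bm h$ with $\bm y'\in L+H_1$ and
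$\lone{\bm h}\leq\omega$. Because $\bm y'\in(\lone{\bm y'}+\omega)\,Y$,
$$
\lone{\bm y_J}\leq\tfrac14(\lone{\bm y'}+\omega)+\omega\leq\tfrac14\lone{\bm y}+\tfrac32\omega .
$$
This is the required bound. \qed

\section{The mean empirical width modulo a subspace}
\label{sec:pf-isometry}

We now apply Theorem~\ref{thm:width} to the random subspace $L=\Ph T$. In the two propositions of
this section, $T$ is any subspace of $\R^d$ and $F$ is any bounded set.

\subsection{The linear part of a vector}

The following estimate enters the proofs of both main theorems.

\begin{proposition}[The linear part is small in $L_2$]\label{prop:linear}
Assume that, with probability at least $\frac12$, every $\bm t\in T$ satisfies
$\norm{\Ph\bm t}\geq\lambda\Ltwo{\bm t}$ and $\linf{\Ph\bm t}\leq\kappa\Ltwo{\bm t}$.
Let $\bm u=\bm t+\bm v$ with $\bm t\in T$ and $\bm v\in F$ and $\Lone{\bm u}\leq1$. Then
$$
\E\norm{\Ph\bm v}\leq\sqrt2\,W(F)
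\quad\text{and}\quad
\Ltwo{\bm t}\leq5\kappa\lambda^{-2}+8\lambda^{-1}W(F).
$$
\end{proposition}

\begin{proof}
The first bound is Khintchine's inequality. For the second, assume that $\bm t\neq\bm 0$. By Markov's
inequality, some realization of $\Ph$ satisfies the hypothesis together with $\lone{\Ph\bm u}\leq5$
and $\norm{\Ph\bm v}\leq8W(F)$. For this realization,
$$
\norm{\Ph\bm t}^2=\ip{\Ph\bm t}{\Ph\bm u}-\ip{\Ph\bm t}{\Ph\bm v}
\leq5\kappa\Ltwo{\bm t}+8W(F)\norm{\Ph\bm t}.
$$
Divide by $\norm{\Ph\bm t}$, and use $\norm{\Ph\bm t}\geq\lambda\Ltwo{\bm t}$ on both sides.
\end{proof}

\subsection{The width estimate}

Suppose that $\chi_i\in\{0,1\}$ and that the pairs $(\ph_i,\chi_i)$ are independent. Symmetrization
and contraction~\cite[Lem.~6.3 and Thm.~4.12]{LT91} show that each bounded set $A\subset\R^d$ obeys
\begin{equation}\label{eq:symm}
\E\sup_{\bm u\in A}\Big|\sum\nolimits_i\big(\chi_i|\ip{\ph_i}{\bm u}|-\E\chi_i|\ip{\ph_i}{\bm u}|\big)\Big|
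\leq4W(A).
\end{equation}

\begin{proposition}[Removing a subspace from the mean empirical width]\label{prop:emp-width}
Let $A\subset T+F$, and assume that $\Lone{\bm u}\leq1$ on $A$. Define $\Delta$ by~\eqref{eq:Delta}.
If $\Delta\leq c$, then
$$
W(A)\leq C\,\big(\Delta+W(F)\big).
$$
\end{proposition}

\begin{proof}
Introduce the random variables $R:=\sup_{\bm u\in A}\lone{\Ph\bm u}$ and $\sigma:=\sigma(\Ph T)$.
Theorem~\ref{thm:width}, applied conditionally on $\Ph$, gives
\begin{equation}\label{eq:WA}
W(A)\leq C\,\E[\sigma R]+C\,W(F).
\end{equation}
We bound $\sigma$ first, and then we control its correlation with $R$.

Since $\Delta'\leq2\Delta$, the inequality $\norm{\Ph\bm t}^2\geq\frac12\Ltwo{\bm t}^2$ holds on all
of $T$, except with probability $4\Delta$. When it holds, $\sigma$ is at most twice the conditional
expectation, given $\Ph$, of the supremum in~\eqref{eq:Delta}. Otherwise, $\sigma\leq1$. Thus
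\begin{equation}\label{eq:Esigma}
\E\sigma^2\leq\E\sigma\leq6\Delta .
\end{equation}

Next, consider $X_i:=\sup_{\bm u\in A}|\ip{\ph_i}{\bm u}|$. By Jensen's inequality, a Rademacher
average dominates each of its terms, so
$$
\E\sup\{\linf{\Ph\bm t}^2:\bm t\in T,\ \Ltwo{\bm t}\leq1\}\leq\Delta
\quad\text{and}\quad
\E\sup_{\bm v\in F}\linf{\Ph\bm v}\leq W(F).
$$
Proposition~\ref{prop:linear} therefore applies with $\lambda^2=\frac12$ and $\kappa=2\sqrt\Delta$.
The linear part of each $\bm u\in A$ has $L_2$ norm at most $C(\sqrt\Delta+W(F))$. Combining this
fact with the last display,
\begin{equation}\label{eq:s}
s:=2\,\E\max_iX_i\leq C\,\big(\Delta+W(F)\big).
\end{equation}
For $x\geq s$, we have $\Prob\{\max_iX_i>x\}\leq\frac12$. Independence then implies
$\sum_i\Prob\{X_i>x\}\leq2\,\Prob\{\max_iX_i>x\}$. After integration, we see that
$Z'':=\sum_iX_i\one\{X_i>s\}$ has $\E Z''\leq s$.

Let $Z'$ be the supremum in~\eqref{eq:symm} for the choice $\chi_i=\one\{X_i\leq s\}$. Then
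$R\leq1+Z'+Z''$. The summands in $Z'$ are bounded by $s$, so the Hoffmann-J{\o}rgensen
inequality~\cite[Thm.~6.20]{LT91} and~\eqref{eq:symm} yield $(\E Z'^2)^{1/2}\leq C(W(A)+s)$.
By~\eqref{eq:Esigma} and Cauchy--Schwarz,
$$
\E[\sigma R]\leq6\Delta+C\sqrt\Delta\,\big(W(A)+s\big)+s .
$$
Insert this bound and~\eqref{eq:s} into~\eqref{eq:WA}. The set $A$ is bounded, so $W(A)$ is finite.
For small $\Delta$, we can absorb the term $C\sqrt\Delta\,W(A)$ into the left-hand side.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:isometry}}

Propositions~\ref{prop:split} and~\ref{prop:emp-width} give $W(E)\leq C(\Delta+\beta)$. The bounds in
expectation follow from~\eqref{eq:symm} with $\chi_i=\one\{i\in J\}$. For the margin, apply them to
$J$ and to $J^c$, and invoke Markov's inequality. \qed

\section{A lower bound that treats measurements in groups}
\label{sec:pf-threshold}

The Small Ball Method asks how large one measurement of a fixed vector is likely to be. The next
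result asks the same question of a group that contains a fixed proportion of all the measurements.
Even a very spiky ensemble can pass this test. Mendelson~\cite{Men21} has a different extension of
the method that also uses blocks.

\subsection{The nonnegative empirical process}

Once again, $T$ is any subspace and $F$ is any bounded set.

\begin{proposition}[Lower bound modulo a subspace]\label{prop:lower}
Fix $\alpha,\delta\in(0,\frac12]$, and take $\gamma$ from Theorem~\ref{thm:deletion}. Let $I$ be
$\alpha$-random, and let $J$ be $\gamma$-random. Assume that
$$
\Prob\big\{\norm{(\Ph\bm t)_I}\leq\tfrac12\norm{\Ph\bm t}\ \text{for all $\bm t\in T$}\big\}\geq1-\delta .
$$
Let $M(\bm u)$ be a median of $\lone{(\Ph\bm u)_J}$, and set $\omega:=C\,W(F)/\delta$. With probability
at least $1-54\delta$, every $\bm u\in T+F$ satisfies
\begin{align}
\lone{(\Ph\bm u)_J}&\leq\tfrac14\lone{\Ph\bm u}+\omega, \label{eq:light}\\
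\lone{\Ph\bm u}&\geq M(\bm u)-2\omega . \label{eq:lower}
\end{align}
\end{proposition}

\begin{proof}
By Markov's inequality, the subspace $L=\Ph T$ meets the hypothesis of Theorem~\ref{thm:deletion},
except with probability $16\delta$. Likewise, $b(\Ph F)\leq W(F)/\delta$, except with probability
$\delta$. Apply that theorem conditionally on $\Ph$. We find that~\eqref{eq:light} holds on all of
$T+F$, except with probability $18\delta$. Notice that~\eqref{eq:light} implies
\begin{equation}\label{eq:swap}
\lone{(\Ph\bm u)_J}\leq\lone{(\Ph\bm u)_{J^c}}+2\omega .
\end{equation}

To obtain~\eqref{eq:lower}, we use a ghost sample in the manner of Vapnik \& Chervonenkis~\cite{VC71}.
Let $\Ph'$ be an independent copy of $\Ph$. Form a matrix $\widetilde\Ph$ that takes the rows in $J$
from $\Ph'$ and the other rows from $\Ph$. The pair $(\widetilde\Ph,J)$ has the same distribution as
$(\Ph,J)$.

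Fix a realization of $\Ph$ for which~\eqref{eq:lower} fails, and fix a vector $\bm u$ that witnesses
the failure. With probability at least $\frac12$ over $(\Ph',J)$,
$$
\lone{(\widetilde\Ph\bm u)_J}\geq M(\bm u)>\lone{\Ph\bm u}+2\omega
\geq\lone{(\widetilde\Ph\bm u)_{J^c}}+2\omega .
$$
In that case, $(\widetilde\Ph,J)$ violates~\eqref{eq:swap}. By Fubini's theorem, \eqref{eq:lower}
fails with probability at most $36\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

Take $F$ from Proposition~\ref{prop:split}, so that $W(F)\leq2\kappa$. The first two conditions
in~\eqref{eq:LS} supply the hypothesis of Proposition~\ref{prop:lower}. We only have to bound the
median.

Fix $\bm u\in E$. Proposition~\ref{prop:linear} shows that $\E\norm{\Ph\bm u}\leq24\kappa\lambda^{-2}$.
The variable $S:=\lone{(\Ph\bm u)_J}$ is a sum of independent terms, and its mean is $\gamma$.
By Markov's inequality and symmetrization,
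$$
\gamma-M(\bm u)\leq2\,\E|S-\gamma|\leq4\,\E\norm{\Ph\bm u}\leq96\kappa\lambda^{-2}.
$$
When the constant in $\kappa=c\gamma\delta\lambda^2$ is small, we get $M(\bm u)\geq3\gamma/4$ and
$\omega\leq\gamma/24$. Then~\eqref{eq:lower} gives $\lone{\Ph\bm u}\geq\gamma/2$ on $E$,
and~\eqref{eq:light} gives
$$
\lone{\Ph\bm u}-2\lone{(\Ph\bm u)_J}\geq\tfrac12\lone{\Ph\bm u}-2\omega\geq\gamma/6 .
$$
The infimum of the left-hand side over $E$ is the margin. \qed

\section{Example: Phase retrieval with sparse sampling vectors}
\label{sec:phase}

The bowling scheme shows that trace minimization recovers a signal in $\R^d$ from $Cd$ squared
Gaussian measurements~\cite[Sec.~8]{Tro15}. Krahmer \& Liu~\cite{KL18} treat flat signals and dense
subgaussian ensembles that lack the small-ball property. We allow the sampling vectors to be
extremely sparse.

\begin{theorem}[Phase retrieval from sparse measurements]\label{thm:phase}
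For $\delta\in(0,1)$, there is a number $K$ with the following property. Let
$\bm\psi_1,\dots,\bm\psi_m\in\R^d$ have independent entries, each of which is standard normal with
probability $\theta$ and zero otherwise. Fix $\xn\neq\bm 0$ with
$\linf{\xn}^2\leq\theta\norm{\xn}^2/40$, and assume that
$$
m\geq K\,(d+\theta^{-1}\log d).
$$
With probability at least $1-\delta$, the only positive-semidefinite matrix $\bm X$ that satisfies
$\bm\psi_i^\tp\bm X\bm\psi_i=\ip{\bm\psi_i}{\xn}^2$ for all $i$ is $\bm X=\xn(\xn)^\tp$.
\end{theorem}

\noindent
For instance, $O(d)$ sampling vectors with about $\log d$ nonzero entries apiece determine a flat
signal. The order is optimal for every $\theta$. The first term counts dimensions, and the second is
needed so that each coordinate is measured at least once. A matrix with a single positive diagonal
entry is a feasible direction that one measurement detects with probability $\theta$, so there is no
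uniform small-ball bound.

\subsection{Proof of Theorem~\ref{thm:phase}: Setup and Step 1}

Normalize $\bm x:=\xn$ to have unit norm. Additional measurements can only help, so we may take
$m=\lceil K(d+\theta^{-1}\log d)\rceil$. On the space of symmetric matrices, let $f$ be the convex
indicator of the positive-semidefinite cone. Then
$$
\partial f(\bm x\bm x^\tp)=\{-\bm Y:\bm Y\succcurlyeq\bm 0,\ \bm Y\bm x=\bm 0\}
\quad\text{and}\quad
T=\{\bm x\bm v^\tp+\bm v\bm x^\tp:\bm v\in\R^d\}.
$$
Let $S$ be the support of a sampling vector $\bm\psi$, and define the event
$\mathcal G:=\{|\norm{\bm x_S}^2-\theta|\leq\theta/2\}$. Conditionally on $j,k\in S$, the variable
$\norm{\bm x_S}^2-\theta$ has second moment at most $\theta\linf{\bm x}^2+4\linf{\bm x}^4$.
Chebyshev's inequality gives
\begin{equation}\label{eq:good}
\Prob(\mathcal G\mid j,k\in S)\geq\tfrac45\quad\text{for all $j,k$,}
\qquad\text{and so}\qquad
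\E[\one_{\mathcal G}\bm P_S]\succcurlyeq\tfrac45\theta\,\Id .
\end{equation}
On $\mathcal G$, put $\bm n:=\bm x_S/\norm{\bm x_S}$ and $\xi:=\ip{\bm\psi}{\bm n}$. Given $S$, the
variable $\xi$ is standard normal and independent of $\bm\psi-\xi\bm n$. For a bounded function $a$,
it follows that
\begin{equation}\label{eq:cond}
\E[a(\xi)\,\bm\psi\bm\psi^\tp\mid S]
=\E[a(g_1)]\,(\bm P_S-\bm n\bm n^\tp)+\E[a(g_1)g_1^2]\,\bm n\bm n^\tp .
\end{equation}
Write $m_k:=\E[g_1^k\,\one\{|g_1|\leq1\}]$. For the analysis, we discard some of the data and work
with the rows
$$
\ph:=\one_{\mathcal G}\,\one\{|\xi|\leq1\}\cdot\bm\psi\bm\psi^\tp .
$$
The vector $\bm\psi$ has a density on $\R^S$, so~\eqref{eq:good} ensures that $\Lone{\cdot}$ is a norm.
We will bound both $\Delta$ and $\beta$ in terms of
$$
\Gamma:=\frac1{m\theta}\,\E\Big\Vert\sum\nolimits_{i=1}^m\eps_i\bm\psi_i\bm\psi_i^\tp\Big\Vert .
$$

\subsection{Step 2: Least squares on the model subspace}

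For $\bm t=\bm x\bm v^\tp+\bm v\bm x^\tp$, we have $\ip{\ph}{\bm t}^2=\rho\,\ip{\bm\psi}{\bm v}^2$, where
$$
\rho:=4\norm{\bm x_S}^2\xi^2\,\one_{\mathcal G}\,\one\{|\xi|\leq1\}\ \in\ [0,6\theta].
$$
The relations~\eqref{eq:good} and~\eqref{eq:cond} give $\Ltwo{\bm t}^2\geq cm\theta^2\norm{\bm v}^2$.
Remove the weights $\rho$ with the contraction principle to conclude that $\Delta\leq C\Gamma$.

\subsection{Step 3: The transverse width}

The matrix $\bm Y:=\E[\one_{\mathcal G}(\bm P_S-\bm n\bm n^\tp)]$ annihilates $\bm x$. For a unit
vector $\bm v\perp\bm x$,
$$
\E[\one_{\mathcal G}\ip{\bm n}{\bm v}^2]\leq\frac2\theta\,\E\ip{\bm x_S}{\bm v}^2
\leq2\linf{\bm x}^2\leq\frac\theta{20}.
$$
Together with~\eqref{eq:good}, this shows that $\bm Y\succcurlyeq\frac34\theta\,\Id$ on $\bm x^\perp$.

Choose $a(\xi):=(m_4/m_2-\xi^2)\,\one\{|\xi|\leq1\}$. Then $|a|\leq1$ and $\E[a(g_1)g_1^2]=0$, while
$c_1:=\E a(g_1)=(m_0m_4-m_2^2)/m_2$ is positive. By~\eqref{eq:cond}, the matrix
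$\bm Z:=-\E[a(\xi)\ph]$ equals $-c_1\bm Y$, so it lies in the relative interior of the
subdifferential. For this subgradient, $\nu\leq1/m$ and $\tau(\bm H)\leq C\norm{\bm H}/\theta$.
The contraction principle gives $\beta\leq C\Gamma$.

\subsection{Combining the bounds}

We need a result of Cai, Han \& Zhang~\cite{CHZ22}. Let $\bm A$ have $d$ rows and independent centered
Gaussian entries with variances at most one. Suppose that the variances sum to at most $D_1$ in each
column and to at most $D_2$ in each row. Then
$$
\E\norm{\bm A\bm A^\tp-\E\bm A\bm A^\tp}\leq C\big(\sqrt{D_2(D_1+\log d)}+D_1+\log d\big).
$$
Condition on the signs and on the supports $S_i$. Apply this bound to the vectors $\bm\psi_i$ with
$\eps_i=1$, and again to those with $\eps_i=-1$. We may take $D_1=\max_i|S_i|$ and
$D_2=\max_j|\{i:j\in S_i\}|$. These are maxima of binomial variables, so
$\E D_1\leq C(\theta d+\log m)$ and $\E D_2\leq C\theta m$. The conditional means contribute the
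diagonal matrix $\sum_i\eps_i\bm P_{S_i}$, whose expected norm is at most $C\sqrt{\theta m\log d}$.
Altogether,
$$
\Gamma\leq C(\sqrt q+q)
\quad\text{where}\quad
q:=\frac{\theta d+\log m}{\theta m}\leq\frac{C\log K}{K}.
$$
The last inequality uses $\theta\geq1/d$, which follows from the hypothesis on $\xn$. For large $K$,
Theorem~\ref{thm:isometry} with $\gamma=0$ shows that the margin is positive with probability at least
$1-\delta$. Proposition~\ref{prop:error} completes the proof of Theorem~\ref{thm:phase}. \qed

\section{Example: Matrix completion}
\label{sec:completion}

Let $\bm X^\natural=\bm U\bm\Sigma\bm V^\tp$ be a compact singular value decomposition of an
$n\times n$ matrix with rank $r$. Denote the rows of $\bm U$ and $\bm V$ by $\bm u_i$ and $\bm v_j$.
The usual incoherence parameters satisfy
$$
\norm{\bm u_i}^2\leq\frac{\mu_0r}n,\qquad
\norm{\bm v_j}^2\leq\frac{\mu_0r}n,\qquad
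|\ip{\bm u_i}{\bm v_j}|\leq\frac{\sqrt{\mu_1r}}n .
$$
We observe $X^\natural_{ij}+e_{ij}$ for the pairs $(i,j)$ in a $p$-random set $\Omega$, and $f$ is the
Schatten 1-norm.

\begin{theorem}[Stable matrix completion]\label{thm:completion}
For $\zeta,\delta\in(0,1)$, there are positive numbers $K$ and $\gamma$ with the following property.
Assume that $n\geq K$ and
$$
pn^2\geq\max\big\{(1+\zeta)\,\mu_0rn\log(nr),\ K\mu_1rn\big\}.
$$
Let $J$ be a $\gamma$-random set of entries. With probability at least $1-\delta$, for every choice of
the errors, each solution $\widehat{\bm X}$ of~\eqref{eq:P2} satisfies
$$
\frac1{n^2}\sum_{i,j}\big|\widehat X_{ij}-X^\natural_{ij}\big|
\ \leq\ \frac K{pn^2}\sum_{(i,j)\in\Omega\setminus J}|e_{ij}| .
$$
\end{theorem}

\noindent
In words, the mean absolute error is at most a constant times the mean absolute noise. The
dimensional factor that Krahmer \& St\"oger~\cite{KS21} found in the Euclidean norm is absent in
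$\ell_1$. For noiseless data, the papers~\cite{Har26,YCT26} prove recovery from $C\mu_0rn\log n$
entries with no condition on $\mu_1$. Li~\cite{Li13} corrects a constant proportion of gross errors
using a number of entries proportional to $rn\log^2n$.

\begin{remark}[Sharpness]
The first term cannot be reduced, by a coupon collector argument like the one in~\cite{CT10}. Let the
columns of $\bm V$ be normalized indicators of disjoint sets of size $n/(\mu_0r)$. Each of the $nr$
products of a row with one of these sets must contain an observation, or else another rank-$r$ matrix
fits the data. Some product is missed with probability tending to one when $p\to0$ and
$pn^2\leq(1-\zeta)\mu_0rn\log(nr)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:completion}: Setup and Step 1}

There are $n^2$ independent measurements $\bm H\mapsto\chi_{ij}H_{ij}$, where $\chi_{ij}$ indicates
whether $(i,j)\in\Omega$. Thus $\Lone{\bm H}=p\sum_{ij}|H_{ij}|$ and
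$\Ltwo{\bm H}^2=p\fnorm{\bm H}^2$. Each matrix in the model subspace can be written as
$$
\bm H=\bm U\bm A^\tp+\bm B\bm V^\tp
\quad\text{with}\quad\bm U^\tp\bm B=\bm 0,
\quad\text{so that}\quad
\fnorm{\bm H}^2=\fnorm{\bm A}^2+\fnorm{\bm B}^2 .
$$
View $\bm A$ and $\bm B$ as vectors in $\R^{nr}$. Then
$H_{ij}=\ip{\bm a_{ij}}{\bm A}+\ip{\bm b_{ij}}{\bm B}$, where
$\bm a_{ij}:=\mathbf e_j\otimes\bm u_i$ and $\bm b_{ij}:=\mathbf e_i\otimes\bm v_j$.
Set $\ell:=\mu_0r/(np)$. By hypothesis, $(1+\zeta)\,\ell\log(nr)\leq1$, so $\ell\to0$ as $n\to\infty$.

\subsection{Step 2: Least squares on the model subspace}

Define
$$
\bm G_1:=\frac1p\sum_{i,j}\chi_{ij}\bm a_{ij}\bm a_{ij}^\tp,\qquad
\bm G_2:=\frac1p\sum_{i,j}\chi_{ij}\bm b_{ij}\bm b_{ij}^\tp,\qquad
\bm N_i:=\frac1p\sum_j(\chi_{ij}-p)\,\bm b_{ij}\bm a_{ij}^\tp,
$$
and let $\bm N:=\sum_i\bm N_i$. The two parts of $\bm H$ are orthogonal, so
\begin{equation}\label{eq:expand}
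p^{-1}\norm{\Ph\bm H}^2=\ip{\bm A}{\bm G_1\bm A}+\ip{\bm B}{\bm G_2\bm B}+2\ip{\bm B}{\bm N\bm A}.
\end{equation}
Both $\bm G_1$ and $\bm G_2$ have mean $\Id$, and their summands have norm at most $\ell$.
Apply~\eqref{eq:chernoff} to each of them. With probability tending to one,
$\bm G_1,\bm G_2\succcurlyeq2\lambda^2\Id$, and the parts of these sums indexed by an $\alpha$-random
set $I$ have norm at most $\lambda^2/8$. The latter bound gives
$\norm{(\Ph\bm H)_I}^2\leq\frac14\lambda^2\Ltwo{\bm H}^2$ on $T$.

Next, we show that the cross term is negligible. The matrices $\bm N_i$ are independent, and their
ranges are orthogonal, so $\bm N^\tp\bm N=\sum_i\bm N_i^\tp\bm N_i$. For fixed $i$, the vectors
$\bm a_{ij}$ are orthogonal. Since $(\chi_{ij}-p)^2\leq\chi_{ij}+p$,
$$
\bm N_i\bm N_i^\tp=\frac{\norm{\bm u_i}^2}{p^2}\sum_j(\chi_{ij}-p)^2\,\bm b_{ij}\bm b_{ij}^\tp
\preccurlyeq\ell\,(\bm G_2+\Id),
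\qquad
\E\bm N^\tp\bm N=\frac{1-p}p\sum_{i,j}\norm{\bm v_j}^2\bm a_{ij}\bm a_{ij}^\tp\preccurlyeq\ell\,\Id .
$$
On the event $\norm{\bm G_2}\leq8$, each $\bm N_i^\tp\bm N_i$ agrees with its truncation
$\bm N_i^\tp\bm N_i\,\one\{\norm{\bm N_i}^2\leq9\ell\}$. Apply Fact~\ref{fact:chernoff} to $\bm G_2$ and
to the sum of the truncations:
$$
\Prob\{\norm{\bm N}\geq\lambda^2\}
\leq nr\,(\ee/8)^{8/\ell}+nr\,(\ee\ell/\lambda^4)^{\lambda^4/(9\ell)} .
$$
Both terms tend to zero because $nr\leq\ee^{1/\ell}$ and $\ell\to0$. Now~\eqref{eq:expand} gives
$\norm{\Ph\bm H}\geq\lambda\Ltwo{\bm H}$ on $T$. Last, $\linf{\Ph\bm H}^2\leq2\ell\Ltwo{\bm H}^2$ always
holds on $T$. When $n$ is large in terms of $\zeta$ and $\delta$, we have verified~\eqref{eq:LS} with
$\delta/54$ in place of $\delta$.

\subsection{Step 3: The transverse width}

Choose the subgradient $\bm U\bm V^\tp$. Then $\tau(\bm H)=\norm{\bm P_{T^\perp}\bm H}\leq\norm{\bm H}$
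and $\nu\leq\sqrt{\mu_1r}/(np)$. Conditionally on $\Omega$, the expected norm of the matrix
$(\eps_{ij}\chi_{ij})$ is at most $C(\sqrt D+\sqrt{\log n})$, where $D$ is the largest number of
observations in a row or column~\cite{BvH16}. Since $np\geq\log n$, we have $\E D\leq Cnp$. Therefore,
$$
\beta\leq C\sqrt{\frac{\mu_1r}{np}}\leq\frac C{\sqrt K}.
$$

\subsection{Combining the bounds}

For large $K$, Theorem~\ref{thm:threshold} gives $\mar(\Ph;J)\geq\gamma/6$ with probability at least
$1-\delta$. The unobserved positions carry no error, so Proposition~\ref{prop:error} yields
$$
p\sum_{i,j}\big|\widehat X_{ij}-X^\natural_{ij}\big|\leq\frac{12}\gamma\sum_{(i,j)\in\Omega\setminus J}|e_{ij}| .
$$
Divide by $pn^2$, and enlarge $K$ if necessary, to obtain Theorem~\ref{thm:completion}. \qed

\end{document}
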